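\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nrel}{N^{\mathrm{rel}}}

\begin{document}

\title{Parallel solutions for preemptive makespan scheduling \\ of sorted jobs on multiple machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs arrive in non-increasing order of size, and a deterministic online algorithm builds $M$ preemptive schedules for them, paying the smallest of the $M$ makespans. Epstein solved this problem for two identical machines and $M=2$, and left larger numbers of machines open.
For every $M$, we find the exact supremum, over the number of identical machines, of the best possible competitive ratio. It is approximately $1.2544$ for $M=2$, and it is $1+\frac{\ln 2}{M}+O(\frac1{M^2})$ in general.
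For every number $m\geq 2$ of identical machines, we find the number of solutions needed for the ratio $1+\eps$ up to an absolute additive constant.
For $m$ uniformly related machines with worst-case speeds, we show that this number is $\Theta(\frac 1\eps\ln\min\{m,\frac1\eps\})$, and that its leading constant tends to $1$ as $\min\{m,\frac1\eps\}$ grows.
\end{abstract}

\section{Introduction}
In preemptive online scheduling, jobs of sizes $p_1,p_2,\ldots>0$ are revealed one at a time, and each job must be given its time slots on $m\geq 2$ machines before the next one is revealed. A job may be divided among machines, provided that its slots are disjoint in time. A machine runs at most one job at any moment, and it may be left idle. A slot of length $t$ on a machine of speed $s$ processes $s\cdot t$ units of the job. The machines are {\it identical} if all speeds are $1$, and {\it uniformly related} if the speeds are arbitrary. An input is {\it sorted} if $p_1\geq p_2\geq\cdots$. This work deals with sorted inputs.

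An algorithm with $M$ {\it parallel solutions} maintains $M$ schedules, and it adds every job to each of them. Assignments are final, and in particular one solution cannot be replaced with a copy of another. When the input ends, the algorithm outputs a solution whose maximum completion time is smallest, and this time is its makespan. The algorithm is $R$-competitive if, on every input, its makespan is at most $R$ times the optimal offline preemptive makespan. All algorithms considered here are deterministic, and they know the machines in advance.

For a single solution, the problem is well understood. With unsorted inputs and identical machines, the best competitive ratio tends to $\frac{e}{e-1}$ as $m$ grows \cite{CVW}. For sorted inputs, Seiden, Sgall, and Woeginger \cite{SSW} found the best ratio for every $m$. It equals $1.2$ for $m=2$, and its supremum is $\frac{1+\sqrt3}2\approx 1.3660$. Sorted inputs on two uniformly related machines were treated in \cite{EF}, and Ebenlendr and Sgall \cite{ES11} gave an algorithm with the best ratio for every vector of speeds.

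Parallel solutions go back to Kellerer et al.\ \cite{KKST}, who used two non-preemptive schedules on two machines. Albers and Hellwig \cite{AH} studied the non-preemptive problem on $m$ machines, and ordinal algorithms with two solutions appear in \cite{EpOrd}. Having $2^b$ solutions amounts to receiving $b$ bits of advice \cite{BFKLM}.

The preemptive model is due to Epstein \cite{Ep}. For two identical machines and two solutions, she proved that the best ratio is $\sqrt5-1$ for general inputs and $6-2\sqrt6\approx1.1010$ for sorted inputs. She also showed that the ratio $1+\eps$ requires $\Omega(\frac1\eps)$ solutions on two machines, even for sorted inputs, and that $O(\frac1{\eps^2})$ solutions suffice on any set of uniformly related machines. In the latter algorithm, the solutions hold geometrically spaced guesses of the optimal makespan. With parameters as in the guessing scheme of \cite{AH}, the same method needs only $O(\frac1\eps\ln\frac1\eps)$ solutions. Sorted inputs on $m>2$ identical or uniformly related machines are among the open directions listed in \cite{Ep}. We are not aware of results for them with multiple solutions, beyond the general upper bounds just stated.

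\medskip
\noindent{\bf Our results.} We determine how much can be gained from additional solutions when the input is sorted.

Our main result (Section \ref{all}) is the exact overall competitive ratio for identical machines, that is, the supremum over $m$ of the best ratio, for every $M$. It is the smallest $R\geq 1$ for which the sequence
$$a_0=R\ ,\qquad a_{i+1}=a_i+1-\sqrt{\max\{0,\,1-2(R-1)a_i\}}$$
satisfies $a_M\geq R+1$. For $M=1$ this is the constant of \cite{SSW}. For $M=2$ it is the root $R\approx1.2544$ of $8R^4-8R^3-4R+1$, which fills the empty entry for sorted inputs in Table~1 of \cite{Ep}. The lower bound uses only jobs of size $1$. Such inputs are the hardest ones for a single solution \cite{SSW}, but it was observed in \cite{Ep} that two solutions schedule them optimally on two machines. Our result shows that for every $M$ they are again the hardest inputs in the limit $m\to\infty$.

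Next (Section \ref{fixed}), we consider a given number of identical machines. For all $m\geq2$ and $0<\eps\leq\frac12$, the number of solutions needed for the ratio $1+\eps$ is
$$\frac{c_m}{\eps}+O(1)\ ,\qquad\mbox{where}\quad c_m=\Big(1-\frac1m\Big)\cdot\ln\Big(2-\frac1{m(m-1)}\Big)\ ,$$
and the additive term lies between $-19$ and $4$. Thus, on identical machines, the sorted order removes the logarithmic factor of the guessing method.

Finally (Section \ref{rel}), we show that this factor cannot be removed for many uniformly related machines. Letting $\mu=\min\{m,\frac1\eps\}$, the number of solutions needed for worst-case speeds is $\Theta(\frac{\ln\mu}\eps)$, and it is $(1+o(1))\frac{\ln\mu}\eps$ as $\mu\to\infty$. In particular, for $m\geq\frac1\eps$ and $\eps\to0$, the guessing method with suitable parameters is optimal including its leading constant, even for sorted inputs.

All our algorithms steer a solution only through deadlines for its jobs. At every step, one solution is responsible for the competitive ratio, and it receives a tight deadline. The other solutions receive the deadlines that they will have to meet at their next turn. Later deadlines let them keep some machines available for future jobs. The question is then how long one turn can last, and how long a solution must wait between turns. The resulting ratios are listed in Table \ref{tab}.

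\begin{table}[h!]
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l||c|c|c|c|c||}
\hline
machines & $M=1$ & $M=2$ & $M=3$ & $M=4$ & $M\to\infty$\\ \hline\hline
two identical & $1.2$ \cite{SSW} & $1.1010$ \cite{Ep} & -- & -- & $1+\frac{\ln 1.5}{2M}+O(\frac1{M^2})$\\ \hline
identical, overall & $1.3660$ \cite{SSW} & $1.2544$ & $1.1879$ & $1.1482$ & $1+\frac{\ln 2}{M}+O(\frac1{M^2})$\\ \hline
uniformly related, overall & -- & -- & -- & -- & $1+(1+o(1))\frac{\ln M}{M}$\\ \hline
\end{tabular}
\caption{\label{tab} Best possible deterministic competitive ratios for sorted inputs, rounded. Entries with no reference are obtained in this work. A dash marks a value that is not determined here.}
\end{table}

\section{Scheduling with deadlines}
This section contains the tool with which every single solution is built and analyzed. The speeds are $s_1\geq\cdots\geq s_m>0$. We let $s_i=0$ for $i>m$, and $S_k=s_1+\cdots+s_k$. By scaling, $s_1=1$ and $p_1=1$. The total size of the first $j$ jobs is $W_j$, and their optimal offline makespan is $OPT_j$. We write $x^+=\max\{x,0\}$.

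The next lemma is not new. Preemptive scheduling in the order of deadlines goes back to Sahni and Cho \cite{SC}, the inequality is the one behind the lower bound of \cite{EpS}, and the procedure is the virtual machine method of \cite{ES09,EJS}. We include a proof for the form that we need.

\begin{lemma}\label{dead}
Suppose that the jobs have deadlines $0<d_1\leq d_2\leq\cdots$. If some schedule meets all deadlines, then
\begin{equation}\label{c1}
\sum_{i=1}^k p_{j_i}\leq\sum_{i=1}^k s_i\cdot d_{j_i}\qquad\mbox{for all $k\geq 1$ and all jobs } j_1>j_2>\cdots>j_k\ .
\end{equation}
Conversely, there is an online procedure that receives the pairs $(p_j,d_j)$ one by one, and meets all deadlines whenever \eqref{c1} holds.
\end{lemma}
\begin{proof}
At time $t$, only jobs whose deadlines exceed $t$ can run. Hence the jobs $j_1,\ldots,j_k$ are processed at a total rate of at most $\sum_{i:\,d_{j_i}>t}s_i$. Integrating over $t$ gives \eqref{c1}.

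For the converse, add infinitely many machines of speed zero, where running on such a machine means not running. Let $v_i(t)$ be the speed of the $i$th fastest machine that is idle at time $t$ in the current schedule, and let
$$D_r=\int_0^\infty\Big(S_r-\sum_{i=1}^r v_i(t)\Big)dt\ .$$
We keep the following invariant: for every $r\geq1$ there are assigned jobs $j_1>\cdots>j_k$ (possibly with $k=0$) such that $D_r=\sum_{i=1}^k(p_{j_i}-s_{r+i}\cdot d_{j_i})$. Initially $D_r=0$ for all $r$.

Let the new job have size $p$ and deadline $d$. All machines are idle from time $d$ on. Let $w_i=\int_0^d v_i(t)dt$. Applying \eqref{c1} to the new job followed by the jobs of the invariant for $r=1$ gives $p\leq s_1d-D_1=w_1$. As $w_{m+1}=0$, there is an index $h$ with $w_h\geq p>w_{h+1}$. By continuity, there is $\tau\in[0,d]$ with $\int_0^\tau v_{h+1}(t)dt+\int_\tau^d v_h(t)dt=p$. We run the job on the $(h+1)$th fastest idle machine at every time of $[0,\tau)$, and on the $h$th fastest idle machine at every time of $[\tau,d)$.

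For $r<h$, the value $D_r$ does not change. For $r\geq h$, at each time of $[0,d)$ the job takes one of the $r+1$ fastest idle machines. In terms of the old values, the new value of $D_r$ is therefore
$$S_r\cdot d-(w_1+\cdots+w_{r+1}-p)=(p-s_{r+1}\cdot d)+D_{r+1}\ ,$$
and this has the required form.
\end{proof}

With equal deadlines, the lemma gives the known formula $OPT_j=\max_{k\leq j}\frac{W_k}{S_k}$ for sorted inputs. On identical machines it becomes $OPT_j=\max\{1,\frac{W_j}m\}$ \cite{McN}. For these machines we use two simpler tests.

\begin{lemma}\label{tests}
On identical machines and for non-decreasing deadlines, each of the following implies \eqref{c1}.
\begin{enumerate}
\item[(a)] For every $\tau\geq0$, we have $\sum_j\big(p_j-(d_j-\tau)^+\big)^+\leq m\tau$.
\item[(b)] The input is sorted, $p_j\leq d_j$ for every job $j$, and $W_n\leq d_{n-m+1}+\cdots+d_n$ for every job $n\geq m$.
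\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $p_j\leq d_j$ for all $j$ (for (a), take $\tau=0$), so \eqref{c1} holds for $k\leq m$. Let $k>m$. Under (a), the choice $\tau=d_{j_m}$ gives $\sum_{i=1}^kp_{j_i}-\sum_{i=1}^m(d_{j_i}-\tau)\leq m\tau$, which is \eqref{c1}. Under (b), let $n=j_m+m-1$. For $i\leq m$ we have $j_i\geq n+1-i$, so $p_{j_i}\leq p_{n+1-i}$ and $d_{j_i}\geq d_{n+1-i}$. For $i>m$ we have $j_i\leq n-m$. Thus $\sum_{i=1}^kp_{j_i}\leq W_n\leq\sum_{i=1}^md_{j_i}$.
\end{proof}

In the lower bounds, the solutions have fixed indices $1,\ldots,M$. Given a target ratio $R$, we say that a solution {\it serves} an input if its maximum completion time on this input is at most $R$ times the optimal makespan. In an $R$-competitive algorithm, every input is served by some solution. As the algorithm is deterministic, a solution schedules a common prefix of two inputs in the same way for both.

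\section{Identical machines, the overall ratio}\label{all}
For $R\geq1$, define
$$\ell(x)=1-\sqrt{\big(1-2(R-1)x\big)^+}\ ,\qquad a_0=R\ ,\qquad a_{i+1}=a_i+\ell(a_i)\ .$$
For $x\geq0$, the value $\ell(x)$ lies in $[0,1]$, and it is continuous and non-decreasing in both $x$ and $R$. Hence $a_M-a_0=\sum_{i=0}^{M-1}\ell(a_i)$ is a continuous non-decreasing function of $R$. It is $0$ for $R=1$, and it is at least $1$ for $R=\frac{1+\sqrt3}2$, where $\ell(a_0)=1$. Let $R_M$ be the smallest $R$ with $a_M-a_0\geq1$. Then $1<R_M\leq R_1=\frac{1+\sqrt3}2$.

For example, let $M=2$, $R=R_2$, and $l=\ell(a_0)$. Then $\ell(a_1)=1-l$ and $0<l<1$, so $(1-l)^2=1-2(R-1)R$ and $l^2=1-2(R-1)(R+l)$. Subtracting gives $l=\frac1{2R}$, and substituting gives $8R^4-8R^3-4R+1=0$. The only root above $1$ is $R_2\approx1.25442$.

The lower bound comes first. Its idea is that the number of prefixes that one solution can serve is bounded in terms of the first of them, however the other ones are placed.

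\begin{proposition}\label{lb1}
Let $1\leq R<R_M$. For all sufficiently large $m$, no algorithm with $M$ solutions is $R$-competitive on $m$ identical machines, even if the input consists of at most $2m$ jobs of size $1$.
\end{proposition}
\begin{proof}
Consider an $R$-competitive algorithm for $m$ machines. Let $h=\frac Rm$ and $K=\lfloor\frac1h\rfloor\leq m$. For $n=m,\ldots,m+K-1$, represent the input of $n$ unit jobs by the {\it point} $nh$, which is $R$ times its optimal makespan. The $K$ points lie in $[R,R+1-h]$. Give each point to one solution that serves its input.

Suppose that a solution received the points $x_1<\cdots<x_k$, where $k\geq1$. Let $x_{k+1}=x_1+1$, and let $g_i=x_{i+1}-x_i$ for $1\leq i\leq k$. Then $g_i\geq h$ and $\sum_{i=1}^k g_i=1$. In this solution, the first $\frac{x_1}h$ jobs are completed by time $x_1$. For $1\leq i<k$, the $\frac{g_i}h$ jobs with indices in $(\frac{x_i}h,\frac{x_{i+1}}h]$ are completed by time $x_{i+1}$. Each of them therefore runs for at least $1-(x_{i+1}-x_1)=g_{i+1}+\cdots+g_k$ time units before time $x_1$. The machines can process a total size of only $mx_1=\frac{Rx_1}h$ by this time, so
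$$(R-1)x_1\geq\sum_{i<j}g_ig_j=\frac12\Big(1-\sum_{i=1}^kg_i^2\Big)\ .$$
The numbers $g_i-h$ are non-negative and their sum is $1-kh$, and hence
$$\sum_{i=1}^kg_i^2=\sum_{i=1}^k(g_i-h)^2+2h-kh^2\leq(1-kh)^2+2h\ .$$
Combining the two inequalities yields
\begin{equation}\label{share}
kh\leq\ell_h(x_1)\ ,\qquad\mbox{where}\quad\ell_h(x)=1-\sqrt{\big(1-2(R-1)x-2h\big)^+}\ .
\end{equation}

Order the $M'\leq M$ solutions that received points by their first points, $y_1<\cdots<y_{M'}$, and let $k_i$ be the number of points of the $i$th one. Let $b_0=R$ and $b_i=b_{i-1}+\ell_h(b_{i-1})$. We show by induction that $R+h(k_1+\cdots+k_i)\leq b_i$ for $0\leq i\leq M'$, which is clear for $i=0$. There are $\frac{y_i-R}h$ points below $y_i$, and all of them belong to the first $i-1$ solutions. So $y_i\leq b_{i-1}$ by the induction hypothesis. As $\ell_h$ is non-decreasing, \eqref{share} gives $hk_i\leq\ell_h(b_{i-1})$, and the induction step follows.

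We conclude that $1-h<Kh\leq b_{M'}-R\leq b_M-R$. As $m\to\infty$, we have $h\to0$ and $b_M\to a_M$. Since $R<R_M$, we have $a_M-R<1$, and so the inequality fails for all sufficiently large $m$.
\end{proof}

The proof suggests that the solutions should be responsible for consecutive intervals of lengths $\ell(a_0),\ell(a_1),\ldots$. We show that once $M$ such intervals cover a length of $1$, the solutions can continue to take turns in cyclic order forever. This works for every $m$ and all sorted inputs.

\medskip
\noindent{\bf The algorithm.}

Let $R=R_M$. For $c=0,\ldots,M-1$, solution $c$ owns the set
$$X_c=\bigcup_{i\geq0,\ i\equiv c\ (\mathrm{mod}\ M)}[a_i,a_{i+1}]\ .$$
When job $j$ arrives, solution $c$ gives it the deadline $d_j=\min\{x\in X_c: x\geq R\cdot OPT_j\}$, and assigns it by the procedure of Lemma \ref{dead}.

\medskip
\noindent{\bf Analysis.}

The lengths $\ell(a_i)$ are positive and non-decreasing in $i$. Thus the sets $X_c$ are closed and unbounded, their union is $[R,\infty)$, and
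\begin{equation}\label{period}
a_{i+M}-a_i\geq a_M-a_0\geq1\qquad\mbox{for all }i\geq0\ .
\end{equation}
The deadlines of each solution are non-decreasing. For every $j$, some solution owns $R\cdot OPT_j$, and all its deadlines up to job $j$ are at most this value. So the algorithm is $R$-competitive provided that all deadlines are met.

Fix a solution $c$. Let $\pi(x)$ be the largest element of $X_c$ that does not exceed $x$, and let $\pi(x)=0$ if there is none.

\begin{claim}\label{window}
For every $\tau\geq0$, we have $\int_\tau^{\tau+1}\pi(x)dx\leq R\tau$.
\end{claim}
\begin{proof}
For $\tau=0$ the integral is zero, as $a_0>1$. Next, let $\tau\in[a_i,a_{i+1}]$ with $i\equiv c\pmod M$. The interval $[a_{i+1},a_i+1)$ has length $1-\ell(a_i)$ and is contained in $[\tau,\tau+1]$. By \eqref{period}, $\pi(x)=a_{i+1}$ on this interval. Since $\pi(x)\leq x$ everywhere,
$$\int_\tau^{\tau+1}(x-\pi(x))dx\geq\frac{(1-\ell(a_i))^2}2\geq\frac12-(R-1)a_i\geq\frac12-(R-1)\tau\ .$$
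Subtracting this from $\int_\tau^{\tau+1}x\,dx=\tau+\frac12$ proves the claim for $\tau\in X_c$.

Every other $\tau$ lies in an interval $(u,v)$ that is disjoint from $X_c$ and has $u,v\in X_c\cup\{0\}$. The function $\Pi(y)=\int_0^y\pi(x)dx$ is convex, since $\pi$ is non-decreasing, and it is linear on $[u,v]$. Therefore $\Pi(\tau+1)-\Pi(\tau)-R\tau$ is convex on $[u,v]$. It is non-positive at both endpoints, and so it is non-positive between them.
\end{proof}

\begin{claim}\label{valid1}
Every solution meets all its deadlines.
\end{claim}
\begin{proof}
We verify condition (a) of Lemma \ref{tests}. If $d_j\leq x$, then $d_j\leq\pi(x)$, since $d_j\in X_c$, and so $W_j\leq m\cdot OPT_j\leq\frac mR\pi(x)$. Thus the jobs with deadlines at most $x$ have a total size of at most $\frac mR\pi(x)$. By $p_j\leq1$,
$$\big(p_j-(d_j-\tau)^+\big)^+\leq p_j\cdot\big(1-(d_j-\tau)^+\big)^+\ ,$$
and the last factor is the length of the set $\{x\in[\tau,\tau+1]: d_j\leq x\}$. Summing over the jobs and using Claim \ref{window},
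$$\sum_j\big(p_j-(d_j-\tau)^+\big)^+\leq\int_\tau^{\tau+1}\Big(\sum_{j:\,d_j\leq x}p_j\Big)dx\leq\frac mR\int_\tau^{\tau+1}\pi(x)dx\leq m\tau\ ,$$
as required.
\end{proof}

Proposition \ref{lb1} and Claim \ref{valid1} give our main result.

\begin{theorem}\label{main}
For every $M\geq1$, the algorithm above uses $M$ solutions and is $R_M$-competitive for sorted inputs on any number of identical machines. For every $R<R_M$ and all sufficiently large $m$, no deterministic algorithm with $M$ solutions is $R$-competitive on $m$ identical machines, even if all jobs have the same size.
\end{theorem}

The analysis used the sorted order only through $p_j\leq p_1$. Hence $R_M$ is also the overall ratio under the weaker assumption that the first job is a largest one.

\section{Identical machines, a given number of machines}\label{fixed}
Let $m\geq2$ and $0<\eps\leq\frac12$. Let $N(m,\eps)$ be the smallest number of solutions of a $(1+\eps)$-competitive algorithm for sorted inputs on $m$ identical machines. Define
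$$Q=2-\frac1{m(m-1)}\ ,\qquad c_m=\Big(1-\frac1m\Big)\ln Q\ ,\qquad\theta=\frac{m}{m-1}\cdot\eps\ .$$
We have $\frac32\leq Q<2$, $\eps\leq\theta\leq2\eps$, and $\frac{c_m}\eps=\frac{\ln Q}\theta$. The constants $c_m$ increase from $c_2=\frac12\ln\frac32$ to the limit $\ln2$.

For the lower bound we use unit jobs followed by one job of variable size, as was done in \cite{Ep} for $m=2$. We show that, roughly, one solution can serve only a range of length $\theta$ for the logarithm of the total size, as long as this size is between $m$ and $Qm$.

\begin{proposition}\label{lb2}
$N(m,\eps)\geq\frac{c_m}\eps-19$.
\end{proposition}
\begin{proof}
We may assume $\eps\leq\frac1{18}$, as otherwise the bound is negative. Consider a $(1+\eps)$-competitive algorithm with $M$ solutions. Let $L=(Q-9\eps)m$, so that $m\leq L<2m$. For $w\in[m,L]$, the input $I(w)$ consists of $\lfloor w\rfloor$ unit jobs, followed by a job of size $w-\lfloor w\rfloor$ if this size is positive. Its optimal makespan is $\frac wm$.

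Suppose that one solution serves both $I(u)$ and $I(w)$, where $u<w$. Let $k=\lfloor w\rfloor-\lfloor u\rfloor$ and $\kappa=m-1-k\geq0$. On the input $I(w)$, this solution completes the first $\lfloor u\rfloor$ jobs by time $(1+\eps)\frac um$, and the remaining jobs, of which there are at most $k+1$, by time $(1+\eps)\frac wm$. We apply \eqref{c1} with these deadlines.

If $\kappa=0$, then $u<m+1$ and $\lfloor w\rfloor=2m-1$. Inequality \eqref{c1} for the $2m-1$ unit jobs gives
$$m(2m-1)\leq(1+\eps)\big((m-1)w+u\big)<(m-1)L+m+1+2\eps m^2=m(2m-1)-\eps m(7m-9)\ ,$$
which is impossible. So $\kappa\geq1$. Inequality \eqref{c1} for all jobs gives $mw\leq(1+\eps)((k+1)w+\kappa u)$, and therefore
\begin{equation}\label{pair}
\kappa\cdot(w-u)\leq\eps mw\ .
\end{equation}

We claim that $\kappa\geq\frac{m-1}4$. Otherwise, by $\kappa\geq1$, we have $m\geq6$, $k\geq4$, and $k>\frac34(m-1)$. Then $w-u>k-1\geq\frac34k>\frac9{16}(m-1)\geq\frac{15}{32}m$, and \eqref{pair} with $w<2m$ gives $\kappa<\frac{64}{15}\eps m$. On the other hand, $k\leq L-m<m-9\eps m$, so $2\kappa\geq\kappa+1=m-k>9\eps m$. This is a contradiction.

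Let $x=\frac{w-u}w$. By \eqref{pair}, $x\leq\theta\cdot\frac{m-1}\kappa=\theta(1+\frac k\kappa)$. By the bound on $\kappa$, both $x\leq4\theta\leq8\eps$ and $x\leq\theta(1+\frac{4k}{m-1})$ hold. Also, $\ln\frac wu\leq\frac x{1-x}\leq\frac x{1-8\eps}$. Consequently,
\begin{equation}\label{pot}
\Phi(w)-\Phi(u)\leq1\ ,\qquad\mbox{where}\quad\Phi(w)=\frac{1-8\eps}\theta\cdot\ln w-\frac{4\lfloor w\rfloor}{m-1}\ .
\end{equation}

The function $\Phi$ is right-continuous, and its only discontinuities are downward jumps. So for every $y$ with $\Phi(m)\leq y\leq\Phi(L)$ there is a smallest $w(y)\in[m,L]$ with $\Phi(w(y))\geq y$. It satisfies $\Phi(w(y))=y$, and it increases with $y$. By \eqref{pot}, the values $y$ for which a given solution serves $I(w(y))$ lie in an interval of length $1$. Since all these inputs are served,
$$M\geq\Phi(L)-\Phi(m)\geq\frac{(1-8\eps)\ln(Q-9\eps)}\theta-4\geq\frac{\ln Q-8\eps\ln Q-9\eps}\theta-4\geq\frac{c_m}\eps-19\ .$$
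Here we used $\ln(Q-9\eps)\geq\ln Q-9\eps$, which holds as $Q-9\eps\geq1$.
\end{proof}

The matching algorithm does not follow a fixed cyclic order. Every solution has a label, which stands for the range of total sizes that it is waiting for. One job may move the total size past several such ranges. Among the solutions that were passed, those with larger labels had later deadlines, and so they are ready sooner for another turn. For this reason, the passed solutions receive their new labels in reverse order.

\medskip
\noindent{\bf The algorithm.}

Let $R=1+\eps$ and $q=\frac{(m-1)R}{m-R}>1$, so that $R=\frac{mq}{m-1+q}$. Let $M=\lceil\frac{\ln Q}{\ln q}\rceil+2$, and let $z_i=m\cdot q^i$ for $i\geq0$. The {\it level} of a total size $W$ is the smallest $i\geq0$ with $W\leq z_{i+1}$. Initially the level is $0$, and the solutions have the labels $0,\ldots,M-1$. Job $j$ is handled in two steps.

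\smallskip
\noindent{\bf Step 1.} Let $i$ and $i'$ be the levels of $W_{j-1}$ and $W_j$. If $i'>i$, then for $y=0,\ldots,i'-i-1$, the solution with the label $i'-1-y$ receives the label $i+M+y$.

\smallskip
\noindent{\bf Step 2.} The solution whose label is now $\lambda$ gives the job the deadline $d_j=\frac Rm\cdot\max\{z_\lambda,W_j\}$, and assigns it by the procedure of Lemma \ref{dead}.

\medskip
\noindent{\bf Analysis.}

When discussing job $j$, we write $W=W_{j-1}$, $p=p_j$, and $V=\max\{m,W\}$. Note that $V\leq z_{i+1}$. Since $(Q-1)V\geq(Q-1)m=m-\frac1{m-1}$ and $p\leq1$,
\begin{equation}\label{room}
QV\geq W+\Big(m-\frac1{m-1}\Big)p\geq W+(m-1)p\ .
\end{equation}
In particular, $W_j\leq QV\leq q^{M-2}z_{i+1}$, and so $i'\leq i+M-2$. By induction, Step 1 is well defined, and it turns the set of labels $\{i,\ldots,i+M-1\}$ into $\{i',\ldots,i'+M-1\}$. Labels never decrease, so neither do deadlines. As $z_{i'}\leq\max\{m,W_j\}$, the solution with the label $i'$ has $d_j\leq R\cdot OPT_j$. Thus the competitive ratio follows from the next claim.

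\begin{claim}\label{valid2}
Every solution meets all its deadlines.
\end{claim}
\begin{proof}
Fix a solution. We verify condition (b) of Lemma \ref{tests}. Clearly $d_j\geq R\geq p_j$. Let $e_j=\max\{z_{\lambda+1},qW_j\}$, where $\lambda$ is the label with which job $j$ is assigned. Then $d_j=\frac{e_j}{m-1+q}$, and we have to show that for $n\geq m$,
\begin{equation}\label{goal}
e_{n-m+1}+\cdots+e_n\geq(m-1+q)W_n\ .
\end{equation}
If these $m$ jobs are assigned with the same label $\lambda$, then the level of $W_n$ is at most $\lambda$. So every term is at least $z_{\lambda+1}\geq W_n$, the last term is at least $qW_n$, and \eqref{goal} holds.

Otherwise, let $\lambda$ be the label for job $n-m+1$, and let $j=n-r+1$ be the first later job that is assigned with a different label $\lambda'$. We have $1\leq r\leq m-1$. Let $i,i',W,p,V$ refer to job $j$, and let $A=z_{\lambda+1}$ and $B=z_{\lambda'+1}$. The left hand side of \eqref{goal} is at least $(m-r)A+rB$.

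Since $i\leq\lambda<i'$, we can write $A=W+x$ with $0\leq x<p$. By Step 1, $\lambda+\lambda'=i+i'+M-1$, and hence
$$A\cdot B=q^{M-1}\cdot z_{i+1}\cdot z_{i'+1}\geq qQV\cdot(W+p)\ .$$
By \eqref{room}, $qQV\geq A$. Using this, then \eqref{room} again, and $p-x\geq\frac{p-x}{m-1}$, we get
$$B\geq qQV\Big(1+\frac{p-x}A\Big)\geq qQV+p-x\geq(q-1)QV+W+mp-\frac x{m-1}\ .$$
As $m-r\geq1\geq\frac r{m-1}$ and $r\geq1$, it follows that
$$(m-r)A+rB\geq m(W+rp)+(q-1)QV\ .$$
The input is sorted, so $W_n\leq W+rp$, and $W+rp\leq QV$ by \eqref{room}. This proves \eqref{goal}.
\end{proof}

It remains to count the solutions. We have $\ln q=\ln(1+\eps)-\ln(1-\frac\eps{m-1})\geq\theta-\frac{\eps^2}2\geq\theta(1-\frac\eps2)$. Therefore $M\leq(1+\eps)\frac{c_m}\eps+3\leq\frac{c_m}\eps+4$. Together with Proposition \ref{lb2}, this yields the following.

\begin{theorem}\label{count}
For all $m\geq2$ and $0<\eps\leq\frac12$, the number of solutions that a deterministic algorithm needs in order to be $(1+\eps)$-competitive for sorted inputs on $m$ identical machines satisfies
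$$\frac{c_m}\eps-19\leq N(m,\eps)\leq\frac{c_m}\eps+4\ .$$
\end{theorem}

In terms of ratios, for $M\geq6$ the best competitive ratio on $m$ machines lies between $1+\frac{c_m}{M+19}$ and $1+\frac{c_m}{M-4}$. Taking the supremum over $m$ gives $R_M=1+\frac{\ln2}M+O(\frac1{M^2})$.

\section{Uniformly related machines}\label{rel}
Let $m\geq2$, $0<\eps\leq\frac12$, and $\mu=\min\{m,\frac1\eps\}$. Let $\Nrel(m,\eps)$ be the smallest $M$ such that for every vector of $m$ speeds there is a $(1+\eps)$-competitive algorithm with $M$ solutions for sorted inputs.

On identical machines, a solution can take another turn once the optimal makespan has roughly doubled. We now construct speeds for which it has to wait until the optimal makespan has grown by a factor of $\mu^{1-o(1)}$.

\begin{proposition}\label{lb3}
For every $0<\alpha\leq\frac14$ there is an integer $n_0$, depending only on $\alpha$, such that if $\lfloor\mu\rfloor>n_0$, then
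$$\Nrel(m,\eps)\geq\frac{(1-\alpha)(1-2\alpha)}\eps\cdot\ln\frac{\lfloor\mu\rfloor}{n_0}\ .$$
\end{proposition}
\begin{proof}
Let $\eta=\frac14\alpha^{1/\alpha}$ and $n_0=\lceil\frac1{\alpha\eta}\rceil$. Note that $\eps\leq\frac1\mu<\frac1{n_0}\leq\min\{\alpha,\eta\}$. The speeds are $s_i=i^\alpha-(i-1)^\alpha$ for $1\leq i\leq m$. They are decreasing, and $S_n=n^\alpha$ for $n\leq m$.

For a real number $T$ with $n_0^{1-\alpha}<T\leq\lfloor\mu\rfloor^{1-\alpha}$, let $n$ be the integer with $(n-1)^{1-\alpha}<T\leq n^{1-\alpha}$, so that $n_0<n\leq\mu$. The input $I(T)$ consists of $n-1$ unit jobs followed by a job of size $Tn^\alpha-(n-1)$. This size lies in $(0,1]$, so the input is sorted. Its optimal makespan is $\max_{k\leq n}\frac{W_k}{S_k}=T$.

Suppose that one solution of a $(1+\eps)$-competitive algorithm serves both $I(T')$ and $I(T)$, where $T'<T$, and let $n'\leq n$ be the numbers of jobs of these inputs. On the input $I(T)$, this solution completes the first $n'-1$ jobs by time $(1+\eps)T'$, and the other $n-n'+1$ jobs by time $(1+\eps)T$. By \eqref{c1},
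$$T\cdot S_n\leq(1+\eps)\big(T\cdot S_{n-n'+1}+T'\cdot(S_n-S_{n-n'+1})\big)\ .$$
With $x=\frac{n'-1}n$ and $y=\frac{T'}T$, this gives
\begin{equation}\label{prod}
(1-y)\cdot\big(1-(1-x)^\alpha\big)\leq\frac\eps{1+\eps}<\eps\ .
\end{equation}

We use \eqref{prod} twice. First, $x\geq\frac{n_0}\mu\geq n_0\eps\geq\frac\eps{\alpha\eta}$, and so $1-(1-x)^\alpha\geq\alpha x\geq\frac\eps\eta$. Hence $y>1-\eta$. Since $y\leq(\frac{n'}{n-1})^{1-\alpha}$, we get $\frac{n'}{n-1}\geq y^{1/(1-\alpha)}\geq y^2\geq1-2\eta$, and therefore
$$x=\frac{n'}{n-1}\Big(1-\frac1{n'}\Big)\Big(1-\frac1n\Big)\geq(1-2\eta)(1-\eta)^2\geq1-4\eta\ .$$
Thus $(1-x)^\alpha\leq(4\eta)^\alpha=\alpha$. Using \eqref{prod} again, $1-y<\frac\eps{1-\alpha}$, and so
$$\ln\frac T{T'}\leq\frac{1-y}y\leq\frac\eps{1-\alpha-\eps}\leq\frac\eps{1-2\alpha}\ .$$
The values $\ln T$ fill an interval of length $(1-\alpha)\ln\frac{\lfloor\mu\rfloor}{n_0}$, and those served by one solution lie in an interval of length $\frac\eps{1-2\alpha}$. The bound follows.
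\end{proof}

For the upper bound we use geometrically spaced guesses, as in \cite{AH,Ep}. Part (b) of Claim \ref{valid3} restates the argument of those articles in terms of deadlines. Part (a) uses the sorted order.

\medskip
\noindent{\bf The algorithm.}

The parameters are $M$, $q>1$, and $\beta\geq1$. For $c=0,\ldots,M-1$, solution $c$ owns the guesses $q^i$ with $i\geq0$ and $i\equiv c\pmod M$. When job $j$ arrives, the solution finds its smallest guess $T_j$ that is at least $OPT_j$, and assigns the job by the procedure of Lemma \ref{dead} with the deadline $d_j=\beta T_j$.

\medskip
\noindent{\bf Analysis.}

Since $OPT_j\geq OPT_1=1$, some solution has $T_j\leq q\cdot OPT_j$. So the algorithm is $\beta q$-competitive if all deadlines are met.

\begin{claim}\label{valid3}
Every solution meets all its deadlines if (a) $\beta=1$ and $q^M\geq m$, or if (b) $\beta=\frac1{1-q^{-M}}$.
\end{claim}
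\begin{proof}
Fix a solution and jobs $j_1>\cdots>j_k$. We verify \eqref{c1}. Any $r$ jobs whose guesses are at most $T$ belong to a prefix with optimal makespan at most $T$, and so their total size is at most $S_rT$.

For (a), let $T$ be the guess of job $j_{\min\{k,m\}}$. The right hand side of \eqref{c1} is at least $S_kT+(T_{j_1}-T)$. The chosen jobs with guesses at most $T$ have a total size of at most $S_kT$. If there are other chosen jobs, then there are at most $m-1$ of them, each has size at most $1$, and $T_{j_1}-T\geq(q^M-1)T\geq m-1$. Thus \eqref{c1} holds.

For (b), let $G_1>\cdots>G_t$ be the distinct guesses of the chosen jobs, let $G_{t+1}=0$, and let $k_g$ be the number of chosen jobs with guesses at least $G_g$. The right hand side of \eqref{c1} equals $\sum_{g=1}^t\beta(G_g-G_{g+1})S_{k_g}$. As $G_{g+1}\leq q^{-M}G_g$, the $g$th term is at least $G_gS_{k_g}$, and this is at least the total size of the chosen jobs with the guess $G_g$.
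\end{proof}

By part (a) with $q=1+\eps$, we have $\Nrel(m,\eps)\leq\lceil\frac{\ln m}{\ln(1+\eps)}\rceil$. For part (b), let $0<\delta\leq\frac12$, and take
$$q=(1+\eps)(1-\delta\eps)\geq1+\Big(1-\frac{3\delta}2\Big)\eps\qquad\mbox{and}\qquad M=\Big\lceil\frac{\ln(1/(\delta\eps))}{\ln q}\Big\rceil\ .$$
Then $q^{-M}\leq\delta\eps$, and so $\beta q\leq1+\eps$. The choice $\delta=\frac12$ gives $M=O(\frac1\eps\ln\frac1\eps)$, and the choice $\delta=1/\ln\frac1\eps$ gives $M=(1+o(1))\frac1\eps\ln\frac1\eps$ as $\eps\to0$.

We use (a) if $m\leq\frac1\eps$, and (b) otherwise. Since $\alpha$ in Proposition \ref{lb3} may be arbitrarily small, the upper and lower bounds agree up to a factor of $1+o(1)$ as $\mu\to\infty$. If $\mu$ is bounded by a constant, Theorem \ref{count} gives $\Nrel(m,\eps)\geq\max\{1,\frac{c_2}\eps-19\}\geq\frac{c_2}{20\eps}$, which is $\Omega(\frac{\ln\mu}\eps)$. We have proved the following.

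\begin{theorem}\label{related}
For $m\geq2$, $0<\eps\leq\frac12$, and $\mu=\min\{m,\frac1\eps\}$, the number of solutions that a deterministic algorithm needs in order to be $(1+\eps)$-competitive for sorted inputs on $m$ uniformly related machines with worst-case speeds is $\Theta(\frac{\ln\mu}\eps)$. As $\mu\to\infty$, this number is $(1+o(1))\frac{\ln\mu}\eps$.
\end{theorem}

In particular, $\sup_m\Nrel(m,\eps)=(1+o(1))\frac1\eps\ln\frac1\eps$ as $\eps\to0$. Hence the overall ratio with $M$ solutions is $1+(1+o(1))\frac{\ln M}M$.

\section{Conclusion}
For sorted inputs on identical machines, the overall deterministic ratio is now known for every number of solutions. For a given $m$, Theorem \ref{count} leaves an additive constant in the number of solutions, so it does not give the exact ratio in small cases such as $m=3$ and $M=2$. For uniformly related machines, we found the leading term only for worst-case speeds and large $\mu$, and its dependence on a given vector of speeds remains open. Finally, randomization does not help a single solution for sorted inputs on identical machines \cite{SSW}. Our lower bounds apply to deterministic algorithms, and we do not know the best randomized ratio for $M\geq2$.

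\end{document}
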